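# A Sharp Distance Threshold for Constant-Factor Approximation of the Maximum Lot Grouping Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum lot grouping problem, orders lie on the nodes of a graph, and one seeks as many disjoint lots as possible, each consisting of exactly $\lambda$ orders at pairwise distance at most $d$. We determine how far the distance limit must be relaxed before a constant fraction of the optimum can be found in polynomial time. With limit $2d$, a combinatorial algorithm makes at least one third of the optimal number of lots for limit $d$, for all graphs, weights and lot sizes. With any limit below $2d$, even one lot is NP-hard to find when $\lambda$ is part of the input, and a loss of $\Omega(\lambda/\log\lambda)$ is unavoidable for large fixed $\lambda$ unless P=NP. With limit $6d$, the full optimal number can be made. The result for $2d$ extends to lots with at most $k$ specifications, with a smaller constant, if the algorithm may use $3k$ specifications per lot.

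**Keywords:** lot grouping, clique packing, approximation algorithm, clustering with outliers

## 1. Introduction

A plant that produces in lots of fixed size has to combine small orders, and it can combine only orders with similar specifications. Hwang (2003) modeled this situation, which arises in slab making, by a graph. The nodes are specifications, the weight of a node is its number of orders, and a lot consists of exactly $\lambda$ orders at pairwise distance at most $d$. The *maximum lot grouping problem* asks for the largest number OPT of disjoint lots. Hwang proved it NP-hard for $\lambda=3$ and $d=1,2$, singled out the distance limit as the main source of difficulty, and asked for approximation algorithms. He also proposed a variant that limits the number of specifications in a lot. Hwang and Chang (2005) studied the case of two specifications.

The problem contains the packing of vertex-disjoint $\lambda$-cliques, for which the known guarantees deteriorate linearly in $\lambda$. For fixed $\lambda$, a maximal packing has ratio $\lambda$ (see Lin et al., 2025), and local search for set packing has ratio $(\lambda+1)/3+\varepsilon$ (Cygan, 2013). When $\lambda$ is part of the input, finding a single lot is the clique problem.

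It is therefore natural to let the algorithm exceed the distance limit, while still comparing it with the optimum for limit $d$. The closest earlier results come from clustering. Ding et al. (2017) gave a 5-approximation for center and supplier problems with uniform two-sided bounds on cluster sizes and outliers, where a center may be opened repeatedly. Applied to individual orders, it yields OPT lots with limit $10d$, or with limit $5d$ when the feasible lots can be listed. For limit $2d$, the $r$-gather argument of Aggarwal et al. (2010) yields half of the optimum if an optimal solution uses *every* order. That assumption is essential to their argument. To our knowledge, no ratio independent of $\lambda$ was known at limit $2d$ without it.

In this paper we show that $2d$ is the exact threshold for constant-factor approximation in general graphs. The table summarizes what can be done in polynomial time, with $\lambda$ part of the input.

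| Limit allowed to the algorithm | Number of lots | Reference |
|---|---|---|
| less than $2d$ | not even one is guaranteed, unless P=NP | Theorem 7 |
| $2d$ | at least OPT/3 | Theorem 2 |
| $4d$ | at least OPT/2 | Theorem 6 |
| $6d$ | at least OPT | Theorem 6 |

The main result is the second line, which holds even against the fractional optimum. The algorithm has two passes. The first is greedy and may lose a factor of $\lambda$. When it does poorly, however, the orders it leaves behind reveal roughly where the optimal lots are. The second pass starts afresh and uses these orders only to rank pairs of specifications. We do not determine whether the full optimum can be reached at limit $2d$.

Section 2 fixes the notation. Section 3 presents the algorithms, including one for the variant with few specifications. Section 4 shows that the factor 2 cannot be reduced, and Section 5 concludes.

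## 2. Problem Definition

We treat orders as distinct objects and use the following notation.

- $G=(V,E)$: the graph of specifications, with $n=|V|$ and shortest-path distance $\operatorname{dist}$.
- $w(v)$: the number of orders at node $v$, a nonnegative integer. The distance between two orders is that between their nodes.
- $\lambda$, $d$: the lot size and the distance limit, both positive integers.
- *lot*: a set of exactly $\lambda$ orders. It is *homogeneous* if they all lie at one node.
- *spread*: the largest distance between two orders of a lot.
- $\mathcal L$: the family of *feasible* lots, those of spread at most $d$.
- $B(v)$: the set of orders at distance at most $d$ from node $v$.
- *star lot with center $v$*: a lot contained in $B(v)$. Its spread is at most $2d$.

The numbers $w(v)$ and $\lambda$ may be written in binary. Our algorithms store only counts of orders per node, and they report repeated homogeneous lots by multiplicities. They use only symmetry and the triangle inequality, so they apply to any finite metric.

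The linear relaxation of the problem is

$$
\begin{aligned}
\text{Maximize}\quad & \sum_{C\in\mathcal L} z_C\\
\text{Subject to}\quad & \sum_{C\in\mathcal L:\,p\in C} z_C\le 1 && \text{for every order } p,\\
& z_C\ge 0 && \text{for } C\in\mathcal L .
\end{aligned}
$$

We denote its value by $\mathrm{OPT}^*$. The best integral solution has value $\mathrm{OPT}\le \mathrm{OPT}^*$. The relaxation is used only in the analysis. Summing its constraints shows that every feasible $z$ and every set $X$ of orders satisfy

$$\sum_{C\in\mathcal L} z_C\,|C\cap X|\le |X|. \tag{1}$$

Call a set $F$ of orders *sparse* if $|F\cap B(v)|\le\lambda$ for all $v\in V$. Given such a set, define the *affinity* of two nodes by

$$s(u,v)=|F\cap B(u)\cap B(v)|.$$

The next lemma says that a feasible lot with many orders in $F$ cannot touch a node of high affinity to $v$ without having many orders in $F\cap B(v)$.

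**Lemma 1**

Let $F$ be sparse, and let $C$ be a feasible lot with an order at node $u$. Then, for every node $v$,

$$|C\cap F\cap B(v)|\ \ge\ |C\cap F|+s(u,v)-\lambda .$$

*Proof.* Since $C$ has spread at most $d$, we have $C\subseteq B(u)$. Thus $C\cap F$ and $F\cap B(u)\cap B(v)$ are both subsets of $F\cap B(u)$, which has at most $\lambda$ elements. Their intersection is $C\cap F\cap B(v)$, and the bound follows by inclusion and exclusion. ∎

## 3. The Approximability of the Maximum Lot Grouping Problem

We begin with the main result.

**Theorem 2**

For every instance of the maximum lot grouping problem, at least $\mathrm{OPT}^*/3$ disjoint star lots can be found with $O(n^3)$ arithmetic operations. In particular, at least $\mathrm{OPT}/3$ disjoint lots of spread at most $2d$ can be found in polynomial time.

The algorithm runs the two passes below and returns the larger of their solutions. Within a pass, an order is *available* if that pass has not yet put it into a lot.

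**First pass.** Visit the nodes in any order. At node $v$, make lots from the available orders of $B(v)$ until fewer than $\lambda$ of them remain. Let $F$ be the set of orders still available at the end. This set is sparse.

**Second pass.** Make *all* orders available again, and compute the affinities with respect to $F$. They remain fixed throughout the pass. Give each node $v$ an empty list $A(v)$. Process all ordered pairs $(u,v)$ with $\operatorname{dist}(u,v)\le d$, including those with $u=v$, in nonincreasing order of $s(u,v)$. To process $(u,v)$:

1. Add $u$ to $A(v)$.
2. While the nodes of $A(v)$ hold at least $\lambda$ available orders, make a lot from these orders and record $v$ as its center.

Both passes make disjoint star lots.

To see why the second pass is needed, take $\lambda$ disjoint cliques of size $\lambda$, with unit weights and $d=1$. Join one node of each into a further clique. The first pass may use this last clique as a lot and then stop, although $\mathrm{OPT}=\lambda$. That one lot has spoiled $\lambda$ others by taking one order from each. The ranking in the second pass limits such damage, as the following lemma shows.

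**Lemma 3**

Suppose the second pass is run with a sparse set $F$ and makes $y$ lots. Then every feasible solution $z$ of the linear relaxation satisfies

$$\sum_{C\in\mathcal L} z_C\,\bigl(2|C\cap F|-\lambda\bigr)\ \le\ \lambda y .$$

*Proof.* We charge each $C\in\mathcal L$ to a lot made by the second pass.

Let $\theta$ be the set of nodes at which $C$ has orders, and fix $v_0\in\theta$. For every $u\in\theta$ we have $\operatorname{dist}(u,v_0)\le d$ and $C\subseteq B(u)\cap B(v_0)$. Hence the pair $(u,v_0)$ is processed, and

$$s(u,v_0)\ge |C\cap F| .$$

Consider the step that processes the last of these pairs. At its end, $\theta\subseteq A(v_0)$. If all orders of $C$ were still available, the loop in that step would not have stopped. So some order $p\in C$ has been put into a lot $S$, in this step or an earlier one. Charge $C$ to $S$.

Let $v$ be the center of $S$, and let $u$ be the node of $p$. When $S$ was made, $u$ was in $A(v)$. The pair $(u,v)$ was therefore processed no later than the step just considered, and the processing order gives $s(u,v)\ge |C\cap F|$. By Lemma 1,

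$$|C\cap F\cap B(v)|\ \ge\ 2|C\cap F|-\lambda . \tag{2}$$

Now fix a lot $S$ with center $v$. Multiply (2) by $z_C$ and sum over the lots $C$ charged to $S$. By (1) with $X=F\cap B(v)$, and by sparsity,

$$\sum_{C\text{ charged to }S} z_C\,\bigl(2|C\cap F|-\lambda\bigr)\ \le\ |F\cap B(v)|\ \le\ \lambda .$$

Summing over the $y$ lots $S$ proves the lemma. ∎

**Proof of Theorem 2**

Let the two passes make $x$ and $y$ lots, respectively, and let $z$ be an optimal solution of the relaxation. Let $U$ be the set of orders used by the first pass. Then $|U|=\lambda x$, and $|C\cap F|=\lambda-|C\cap U|$ for every $C\in\mathcal L$. Lemma 3 and (1) give

$$\lambda y\ \ge\ \sum_{C\in\mathcal L} z_C\,\bigl(\lambda-2|C\cap U|\bigr)\ \ge\ \lambda\,\mathrm{OPT}^*-2\lambda x .$$

Thus

$$2x+y\ \ge\ \mathrm{OPT}^*,$$

and $\max\{x,y\}\ge \mathrm{OPT}^*/3$.

Computing the distances and affinities and sorting the pairs take $O(n^3)$ operations. The two passes have $O(n^2)$ steps in total. In a step, we list the eligible orders node by node and cut the list into consecutive lots. This produces at most $n$ lots that are not homogeneous, and at most one run of homogeneous lots per node. Each run is counted by one integer division. A step therefore takes $O(n)$ operations. ∎

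The constant $1/3$ cannot be replaced by one above $1/2$ in a comparison with $\mathrm{OPT}^*$, whatever spread is allowed. A single node with $2\lambda-1$ orders admits only one lot, but has $\mathrm{OPT}^*=2-1/\lambda$.

Because the bound is fractional, it also applies to clustering with a lower bound on cluster sizes and with outliers.

**Corollary 4**

Suppose that $m$ of the orders can be partitioned into clusters, each containing at least $\lambda$ orders and lying within distance $r$ of some node. Given $r$, one can find in polynomial time disjoint clusters of exactly $\lambda$ orders, each within distance $2r$ of a node, that together contain at least $m/3$ orders.

*Proof.* Set $d=2r$. Every $\lambda$-subset of a given cluster is then a feasible lot. In a cluster of size $t$, give each such subset the value $1/\binom{t-1}{\lambda-1}$. This is a feasible solution of the relaxation with total value $m/\lambda$. Apply Theorem 2. ∎

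We turn to the variant in which a feasible lot may also use at most $k$ nodes. For $d=1$ this is the clique-size model proposed by Hwang (2003). Let $\mathrm{OPT}^*_k$ be the value of the relaxation restricted to such lots.

**Theorem 5**

Let $k\ge1$ and $h>2k$ be integers. One can find in polynomial time at least

$$\frac13\Bigl(1-\frac{2k}{h}\Bigr)\mathrm{OPT}^*_k$$

disjoint star lots, each using at most $h$ nodes. For $h=3k$, this is $\mathrm{OPT}^*_k/9$.

*Proof.* We modify both passes.

In the first pass, call a node *rich* while it has at least $\lambda/h$ available orders. At node $v$, make lots as long as the rich nodes within distance $d$ of $v$ hold at least $\lambda$ available orders. Fill each lot by emptying rich nodes one after another, the last possibly in part. Such a lot uses at most $h$ nodes.

Let $x$ be the number of lots made, $U$ the set of orders used, and $F$ the set of orders left at nodes that are still rich. A node that ceases to be rich never becomes rich again, so $F$ is sparse. Each node holds fewer than $\lambda/h$ orders outside $U\cup F$. Hence every lot $C$ on at most $k$ nodes satisfies

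$$|C\cap F|\ \ge\ \lambda-|C\cap U|-k\lambda/h . \tag{3}$$

In the second pass, make a lot only while some $k$ or fewer nodes of $A(v)$ hold at least $\lambda$ available orders, and take it from those nodes. The proof of Lemma 3 applies unchanged to feasible lots $C$ on at most $k$ nodes: once all nodes of $C$ are in $A(v_0)$, the loop cannot stop while all of $C$ is available.

Let this pass make $y$ lots. Applying Lemma 3 to an optimal solution of the restricted relaxation, and using (3) and (1), we obtain

$$y\ \ge\ (1-2k/h)\,\mathrm{OPT}^*_k-2x .$$

The larger of $x$ and $y$ satisfies the claimed bound.

For the running time, begin each step by taking all possible homogeneous lots from the eligible nodes, using one division per node. Each further lot in the step can be chosen to empty a node. The loop condition of the second pass is tested on the $k$ fullest nodes of $A(v)$. ∎

Larger spreads allow more lots. Part (b) of the next theorem passes remainders up a tree of centers, as in Khuller and Sussmann (2000) and Ding et al. (2017). It first prunes pairs with few common neighbors, as in the truss decomposition of Cohen (2008).

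**Theorem 6**

For every instance, one can find in polynomial time

(a) at least $\mathrm{OPT}^*/2$ disjoint lots of spread at most $4d$;

(b) at least $\mathrm{OPT}$ disjoint lots of spread at most $6d$.

*Proof.* (a) Run the first pass of Theorem 2. For each node $v$ at which a lot was made, form a pile from the orders of the lots made there. If a remaining order is within distance $2d$ of such a node, add it to the pile of one such node.

Every feasible lot contains an order used by the first pass, since no $B(v)$ retains $\lambda$ available orders. Thus every order of every feasible lot belongs to a pile. By (1), the piles contain at least $\lambda\,\mathrm{OPT}^*$ orders. A pile has $g\ge\lambda$ orders within distance $2d$ of one node, so it yields $\lfloor g/\lambda\rfloor\ge g/(2\lambda)$ lots of spread at most $4d$.

(b) Let $H$ be the graph on $V$ joining nodes at distance at most $d$, with a loop at each node. Write $B_H(v)$ for the set of orders at the current neighbors of $v$ in $H$. Repeatedly delete an edge or loop $uv$ with

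$$|B_H(u)\cap B_H(v)|<\lambda ,$$

until none is left. Then discard the nodes with no incident edge or loop. Each remaining node $v$ has $|B_H(v)|\ge\lambda$.

No edge or loop on the nodes of a feasible lot $C$ is ever deleted. Otherwise, just before the first such deletion, we would have $C\subseteq B_H(u)\cap B_H(v)$, contrary to the deletion rule. Each feasible lot therefore lies in one component $\Gamma$ of $H$, and

$$\mathrm{OPT}\le\sum_\Gamma \lfloor w(\Gamma)/\lambda\rfloor ,$$

where $w(\Gamma)$ is the number of orders in $\Gamma$. It suffices to make $\lfloor w(\Gamma)/\lambda\rfloor$ lots in each component. Distances in $H$ will be counted in *hops*.

Choose any node $c_1$ of $\Gamma$ as the first center, and give it a *reserve* of $\lambda$ orders from $B_H(c_1)$. Suppose some node is at least three hops from all centers. By connectivity, some node $b$ is exactly three hops from its nearest center $c$. Let $a$ be the neighbor of $b$ on a shortest path to $c$. Make $b$ a center with parent $c$, and give it a reserve of $\lambda$ orders from $B_H(a)\cap B_H(b)$. This reserve is within one hop of $b$ and within three hops of $c$.

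Repeat until every node is within two hops of a center. The centers are pairwise at least three hops apart, so their reserves are disjoint. Put each unreserved order on the pile of a center within two hops.

Now treat the centers in reverse order of creation. At a center $b\ne c_1$, add fewer than $\lambda$ orders from its reserve to make the size of its pile divisible by $\lambda$. Cut the pile into lots, and move the rest of the reserve to the pile of the parent. At $c_1$, add the whole reserve to the pile and cut off as many lots as possible.

Fewer than $\lambda$ orders of $\Gamma$ remain unused. Every lot lies within three hops of a center, so its spread is at most $6d$. All steps can be carried out on counts of orders in polynomial time. ∎

## 4. The Hardness below Twice the Distance Limit

The factor 2 in Theorem 2 cannot be reduced. This follows by direct reductions from the clique problem (Garey & Johnson, 1979) and from the following problem.

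**$q$-Dimensional Matching ($q$DM)**

*Instance:* Disjoint sets $X_1,\dots,X_q$ and a family $\mathcal T$ of $q$-sets, each containing one element of every $X_i$.

*Objective:* Find a largest subfamily of pairwise disjoint members of $\mathcal T$.

Hazan, Safra and Schwartz (2006) proved that, for all sufficiently large fixed $q$, it is NP-hard to approximate $q$DM within a factor of $\Omega(q/\log q)$.

**Theorem 7**

Fix $d\ge1$ and assume P≠NP. The following statements hold even when every weight is 0 or 1, and for $d=1$ even when every weight is 1.

(a) If $\lambda$ is part of the input, no polynomial-time algorithm finds a lot of spread less than $2d$ in every instance with $\mathrm{OPT}\ge1$.

(b) There is a constant $\gamma>0$ such that, for every sufficiently large fixed $\lambda$, no polynomial-time algorithm always finds at least $(\gamma\log\lambda/\lambda)\,\mathrm{OPT}$ disjoint lots of spread less than $2d$.

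*Proof.* First let $d=1$ and give every node weight 1. The lots of spread less than 2 are exactly the $\lambda$-cliques of $G$. An algorithm as in (a) would therefore decide the clique problem.

For (b), take an instance of $q$DM with $q=\lambda-1$. Create a node for each element and a node $v_T$ for each $T\in\mathcal T$. For each $T$, join all pairs of nodes in $T\cup\{v_T\}$.

Each $X_i$ is an independent set, so a clique of element nodes has size at most $q<\lambda$. A clique containing $v_T$ is a subset of $T\cup\{v_T\}$. The $\lambda$-cliques are thus exactly the sets $T\cup\{v_T\}$. Collections of disjoint lots correspond to matchings of the same size, and (b) follows from the hardness of $q$DM.

For general $d$, replace each edge by a path of length $d$ whose inner nodes have weight 0. All distances between orders are multiplied by $d$, and both arguments carry over. ∎

The same instances, with $k=\lambda$, show that the distance must also be doubled in Theorem 5, however many specifications the algorithm may use.

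## 5. Conclusion

Unless P=NP, a constant fraction of the optimal number of lots can be guaranteed in polynomial time, for all graphs and lot sizes, exactly when the distance limit is relaxed by a factor of at least two. At factor two, two greedy passes attain one third of the fractional optimum. At factor six, the entire integer optimum is attained.

The best fraction at limit $2d$ remains open. Relative to the linear relaxation it lies between $1/3$ and $1/2$. Relative to the integer optimum, we know of no hardness result that excludes the fraction 1. Accordingly, the smallest relaxation at which OPT lots can always be found in polynomial time is located only between 2 and 6. It also remains open whether Theorem 5 has a constant-factor analogue that uses only $k$ specifications per lot.
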